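# Confidence Intervals for Inner Product Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Daliri et al. (2023) showed that Threshold and Priority Sampling with $m$ samples estimate the inner product of two vectors in $\mathbb R^n$ with an error $O(\sigma_m)$ that shrinks with the overlap of their supports. The estimator does not know this overlap. We ask how much of the guarantee can be certified by a confidence interval that is valid for all inputs.

The answer involves a second quantity, $H_m$, which is an explicit function of the entries *outside* the overlap. Take any pair of vectors whose supports together cover at most half of the keys, and rename the keys at random. We prove that every $s$-bit sketch with valid 95% intervals has width at least $H_{100s}/2$ on this pair with constant probability.

Conversely, using ideal hash functions, we construct a sketch of $O(m\log n)$ bits, plus $O(m+\log n)$ numbers that do not depend on the keys, whose valid intervals have width $O(\sigma_m+H_m)$ with constant probability. This number of bits is optimal up to a constant factor when $m$ lies between a large constant and $n^{0.99}$. Threshold and Priority Sampling alone can need quadratically more samples to reach the same width.

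## 1 Introduction

We study confidence intervals for $\langle a,b\rangle$ computed from sketches $\mathcal S(a)$ and $\mathcal S(b)$ of two vectors $a,b\in\mathbb R^n$. The sketches are built separately and share only a random seed. In dataset search and join size estimation, the coordinates are join keys, and two tables often have few keys in common. To discard a candidate table safely, a system needs both a small estimate and evidence that the true value is small.

### 1.1 Prior Work

**Estimation via Coordinated Sampling.** Linear sketches with $m$ rows have error $O(\|a\|\|b\|/\sqrt m)$, where $\|\cdot\|$ is the Euclidean norm [Alon et al., 1999]. Let $\mathcal I$ be the set of keys where both vectors are non-zero, and let $a_{\mathcal I}$ be $a$ with all other entries set to zero. Bessa et al. [2023] used Weighted MinHash to reduce the error to $O(\sigma_m)$, where

$$\sigma_m(a,b)=\frac1{\sqrt m}\max\big(\|a_{\mathcal I}\|\|b\|,\ \|a\|\|b_{\mathcal I}\|\big).\tag{1}$$

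Daliri et al. [2023] obtained unbiased estimates with variance $O(\sigma_m^2)$ from Threshold and Priority Sampling. For binary vectors, bounds of this form are known to be optimal [Pagh et al., 2014].

**From Variance Bounds to Intervals.** Daliri et al. give the computation of confidence intervals as one reason to want a variance bound. However, (1) depends on $\mathcal I$, which the sketches do not reveal. One can replace $\sigma_m$ by its upper bound $\|a\|\|b\|/\sqrt m$, but this gives up the advantage over linear sketching. We are not aware of earlier work that determines how much of that advantage can be kept.

### 1.2 Our Contributions

**Model.** An *interval sketch* has a decoder that receives both sketches and the seed and returns an interval $J$, possibly all of $\mathbb R$. The sketch is *honest* if

$$\Pr[\langle a,b\rangle\in J]\ge0.95\qquad\text{for all }a,b\in\mathbb R^n.$$

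The *profile* of a vector is the multiset of its entries. A sketch has *size* $s\ge1$ if it consists of an $s$-bit string together with the profile, which is free. This convention strengthens our lower bounds and avoids questions of numerical precision. A stored key and its value cost $O(\log n)$ bits, so Priority Sampling has size $O(m\log n)$. Our construction uses only $O(m+\log n)$ numbers derived from the profile. As in the prior work, hash functions are fully random. Logarithms are to base 2.

**Results.** Write $x_1^*\ge x_2^*\ge\cdots$ for the sorted magnitudes of a vector $x$, padded with zeros. Put $a^\circ=a-a_{\mathcal I}$ and $b^\circ=b-b_{\mathcal I}$, and define

$$R_m(x,y)=\sum_{j\ge1}\big(x^*_{mj}\,y^*_j+x^*_j\,y^*_{mj}\big),\qquad H_m(a,b)=R_m(a^\circ,b^\circ).\tag{2}$$

Thus $H_m$ pairs every $m$-th unshared entry of one vector with the largest unshared entries of the other. It is non-increasing in $m$. Since $\sum_j(x^*_{mj})^2\le\|x\|^2/m$, the Cauchy–Schwarz inequality gives

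$$\sum_{j\ge1}x^*_{mj}\,y_j^*\le\|x\|\|y\|/\sqrt m.\tag{3}$$

In particular, $H_m\le2\|a\|\|b\|/\sqrt m$. Table 1 shows how $H_m$ governs the width of honest intervals.

| Method | Size in bits | Width of an honest interval |
|---|---|---|
| Priority Sampling with Chebyshev's inequality | $O(m\log n)$ | $O(\lVert a\rVert\lVert b\rVert/\sqrt m)$ |
| **Audited Sampling** (Theorem 4) | $O(m\log n)$ | $O(\sigma_m+H_m)$ |
| **Any sketch** (Theorem 1) | $s$ | at least $H_{100s}/2$ |

*Table 1. The last two rows hold with constant probability. The last row applies to every pair whose supports together cover at most $n/2$ keys, after a random renaming of the keys.*

The last two rows differ by a factor of $\log n$ in size. Theorem 10 shows that this factor is necessary for a sketch that attains width $O(H_m)$ on all disjoint pairs, when $m$ lies between a large constant and $n^{0.99}$.

**Our Approach.** For the lower bound, we move the $j$-th largest unshared entry of $b$ onto a random one of $100s$ unshared entries of $a$, for all $j$ at once. An $s$-bit sketch is unlikely to notice the change, so an honest interval must cover the inner products before and after it.

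For the upper bound, we keep the estimate of Daliri et al. and add an *audit sample* that measures the scale of its error. The audit sample has $O(m\log n)$ entries, so we can afford only a constant number of bits per entry on average. We give each sampled key a fingerprint whose length depends on the number of scales at which it was sampled. The main technical step shows that these short fingerprints cause only $O(1)$ false matches in expectation, for every pair of vectors.

**Paper Roadmap.** Section 2 proves the lower bound for each pair. Section 3 presents Audited Sampling, and Section 4 proves that its size is optimal. Section 5 gives examples, including one on which Threshold and Priority Sampling cannot certify their own accuracy.

## 2 A Lower Bound for Every Pair

For a permutation $\pi$ of $[n]$, let $\pi a$ denote $a$ with its keys renamed by $\pi$. Renaming the keys of both vectors changes none of $\langle a,b\rangle$, $\sigma_m$ and $H_m$. Some such randomization is needed in a bound for individual pairs, because a sketch could be designed to recognize one fixed pair.

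**Theorem 1.** *Consider an honest interval sketch of size $s$. Let $a,b\in\mathbb R^n$ have supports whose union contains at most $n/2$ keys, and let $\pi$ be a uniformly random permutation. With probability at least $0.6$ over $\pi$ and the seed, the interval returned for $(\pi a,\pi b)$ has width at least $\frac12H_{100s}(a,b)$.*

For example, take disjoint binary vectors with $100s$ ones and a single one. Then $H_{100s}\ge1$ and $\|a\|\|b\|=10\sqrt s$. Averaging over $\pi$ gives the following.

**Corollary 2.** *Let $n\ge202s$. For every honest interval sketch of size $s$, there are binary vectors with disjoint supports on which the width is at least $\|a\|\|b\|/(20\sqrt s)$ with probability at least $0.6$.*

These vectors have $\sigma_m=0$ for every $m$. So honest intervals of width $O(\sigma_m)$ on all inputs require $\Omega(n)$ bits. This special case is essentially the Index problem [Kremer et al., 1999]. For the general bound, we hide many keys at once.

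**The Hard Distribution.** Fix integers $t,g\ge1$. Choose $tg$ disjoint pairs of keys, called *slots*, indexed by $(j,u)\in[t]\times[g]$. The two keys of a slot are its sides 0 and 1. Fix real numbers $\alpha_{j,u}$ and $\beta_j$.

- Let $X\in\{0,1\}^{t\times g}$ be uniform. In slot $(j,u)$, the vector $\tilde a$ has value $\alpha_{j,u}$ on side $X_{j,u}$ and zero on the other side. Outside the slots, $\tilde a$ may be random but is independent of $X$.
- Let $U\in[g]^t$ be uniform and independent of $(X,\tilde a)$. Given $Y\in\{0,1\}^t$, the vector $\tilde b$ has value $\beta_j$ on side $Y_j$ of slot $(j,U_j)$. It is zero on all other keys of the slots and is fixed outside them.

We assume that the keys outside the slots contribute a fixed amount $c$ to $\langle\tilde a,\tilde b\rangle$. Let $\omega$ be the seed, which is independent of the inputs, and let $M=\mathcal S(\tilde a)$. We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information.

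**Lemma 3.** *Suppose the sketch is honest and $I(M;X\mid\omega)\le g/100$. Set $Y_j=1-X_{j,U_j}$ for all $j$, so that $\tilde a$ and $\tilde b$ do not overlap inside the slots. With probability at least $0.6$, the interval $J$ has width at least $\sum_j|\alpha_{j,U_j}\beta_j|$.*

*Proof.* The interval is a function of $V=(\omega,M,U,Y)$. Write $X_U=(X_{j,U_j})_{j\le t}$. For a function $z:[g]^t\to\{0,1\}^t$, let $P_z$ be the law of $V$ when $Y=X_U\oplus z(U)$. Let $Q$ be its law when $Y$ is uniform and independent of everything else. Then

$$D(P_z\,\|\,Q)=t-\mathrm{Ent}(X_U\mid\omega,M,U).$$

Order the slots lexicographically. Apply the chain rule to $X_U$, and then condition each term on all earlier bits of $X$. Since $U$ is independent of $(X,\omega,M)$,

$$\mathrm{Ent}(X_U\mid\omega,M,U)\ge\sum_{j=1}^t\frac1g\sum_{u=1}^g\mathrm{Ent}\big(X_{j,u}\mid X_{<(j,u)},\omega,M\big)=\frac{\mathrm{Ent}(X\mid\omega,M)}g\ge t-\frac1{100}.$$

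By Pinsker's inequality, each $P_z$ is within total variation distance $\sqrt{(\ln2)/200}<0.06$ of $Q$. Hence any two of the laws $P_z$ are within $0.12$ of each other.

Let $\Delta^+(U)$ be the sum of the positive products $\alpha_{j,U_j}\beta_j$, and let $-\Delta^-(U)$ be the sum of the negative ones. Choose $z_j(U)=0$ exactly when the $j$-th product is positive. The inner product is then $c+\Delta^+(U)$. By honesty, the event $c+\Delta^+(U)\in J$ has probability at least $0.95$ under $P_z$.

This event depends only on $V$. It therefore has probability at least $0.83$ when $z\equiv1$, which is the distribution in the lemma. The same argument applies to the event $c-\Delta^-(U)\in J$. Both events hold with probability at least $0.66$, and then the width is at least $\Delta^+(U)+\Delta^-(U)$. ∎

*Proof of Theorem 1.* Put $g=100s$. Exchanging the roles of the two vectors if necessary, assume that

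$$\sum_j(a^\circ)^*_{gj}\,(b^\circ)^*_j\ge\tfrac12H_g(a,b).$$

Let $t$ be the number of non-zero terms in this sum. If $t=0$, there is nothing to prove. Otherwise, let $\alpha_{j,u}$ be the entry of $a^\circ$ in position $(j-1)g+u$ in decreasing order of magnitude. Let $\beta_j$ be the entry of $b^\circ$ in position $j$.

Place all remaining non-zero pairs $(a_i,b_i)$ on fixed keys outside the slots. There is room, because the total number of keys used is at most $2tg+(n/2-tg)\le n$. When $Y_j=1-X_{j,U_j}$ for all $j$, the pair $(\tilde a,\tilde b)$ is a renaming of $(a,b)$.

Now modify the sketch so that it first renames the keys by a uniform permutation, included in the seed. The modified sketch is honest and has size $s$. Its output on any renaming of $(a,b)$ has the same law as the original output on $(\pi a,\pi b)$.

The profile of $\tilde a$ does not depend on $X$, so $I(M;X\mid\omega)\le s=g/100$. Finally, $|\alpha_{j,u}|\ge(a^\circ)^*_{gj}$ for every $u$. The theorem follows from Lemma 3. ∎

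For nonnegative $a$ and $b$, this proof uses honesty only on nonnegative inputs. It therefore also applies to sketches designed solely for join sizes.

## 3 Audited Sampling

We first recall the methods of Daliri et al. Both use a shared uniform hash function $h_0:[n]\to[0,1]$.

- Threshold Sampling keeps $(i,a_i)$ when $h_0(i)\le a_i^2\tau_a$, where $\tau_a=m/\|a\|^2$.
- Priority Sampling keeps the $m$ non-zero entries with the smallest values of $h_0(i)/a_i^2$. It sets $\tau_a$ to the next smallest value, or to $\infty$ if there is none.

Both store $\tau_a$ and use the estimate

$$W=\sum_{i\text{ kept in both sketches}}\frac{a_ib_i}{\min(1,\,a_i^2\tau_a,\,b_i^2\tau_b)}.$$

Our interval is centered at $W$. In the algorithms below, $m\ge2$ is a power of two and $n\ge2$.

**Sketching.** We round $a$ to a nonnegative vector $x$ by setting

$$x_i=\begin{cases}2^{\lceil\log|a_i|\rceil}&\text{if }|a_i|>a_m^*/n,\\0&\text{otherwise.}\end{cases}$$

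Then $|a_i|\le x_i<2|a_i|$ whenever $x_i>0$. Also, $x_1^*\ge a_1^*$ and $x_m^*\ge a_m^*$.

A *level* is the set of all keys with a given non-zero value of $x$. The *rank* of a key with $x_i>0$ is $r_i=|\{i':x_{i'}\ge x_i\}|$. The rank depends only on the level, and $x_i=x^*_{r_i}$.

Call such a key *heavy* if $r_i<m$ and *light* otherwise. There are fewer than $m$ heavy keys. A light key satisfies $a_m^*/n<x_i\le x_m^*<2a_m^*$, so there are at most $\log n+2$ light levels.

> **Algorithm 1: Audited Sampling.**
> The seed gives independent hash functions $h_0,h:[n]\to[0,1]$ and an independent infinite random bit string $f(i)$ for each key.
>
> 1. Store the Priority Sampling sketch of $a$, the norm $\|a\|$, the pair $(i,a_i)$ for each heavy key, and the value and size of each light level.
> 2. For $k=0,\dots,\lfloor\log n\rfloor$, set
> $$S_k=\sum_{v=1}^{2^k}x^*_{mv},\qquad\mathcal T_k=\{i\text{ light}:\ r_i<2^{k+1}m,\ \ h(i)\le x_i/S_k\}.$$
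> 3. Let $d_i$ be the number of sets $\mathcal T_k$ containing $i$. If $d_i\ge1$, store a *record* containing the level of $i$, the integer $\lceil\log h(i)\rceil$, and a *fingerprint* made of the first $\log m+2d_i$ bits of $f(i)$. The record does not contain $i$.

Each $\mathcal T_k$ samples in proportion to magnitude, as in End-Biased Sampling [Estan and Naughton, 2006], but only from a prefix of the sorted vector.

**Estimation.** Let $y$ be the rounded version of $b$, with ranks $t_j$. The decoder knows $x^*$, $y^*$ and the rank of every stored key.

If $R_m(x,y)=0$, then either one vector is zero or both have fewer than $m$ non-zero entries. In both cases the decoder returns the exact inner product. Otherwise, let $\rho$ be the least integer power of two with $\rho\ge R_m(x,y)$. Then $\rho\le8R_m(a,b)$.

For keys $i,j$ with $x_i,y_j>0$, and for $\theta>0$, define

$$q_{ij}=\min\Big(1,\frac{x_iy_j}\rho\Big),\qquad\nu_{ij}=\frac2m\big(x_i^2\|b\|^2+\|a\|^2y_j^2\big),\qquad\psi_\theta(i,j)=\min\Big(x_iy_j,\frac{\nu_{ij}}\theta\Big).$$

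Call $(i,j)$ *balanced* if $r_i<mt_j$ and $t_j<mr_i$. A heavy or recorded key $i$ of $a$ and a heavy or recorded key $j$ of $b$ form a *match* if:

- $(i,j)$ is balanced;
- $h(i)\le q_{ij}$ and $h(j)\le q_{ij}$; and
- their fingerprints agree on their common length.

For a heavy key, the decoder can evaluate $h$ and all of $f$, so we regard its fingerprint as infinite. Two heavy keys are compared directly. Since $q_{ij}$ is a power of two, the rounded hash values suffice to check the second condition. A match with $i\ne j$ is *false*.

> **Algorithm 2: Confidence Interval.**
>
> 1. Compute the Priority Sampling estimate $W$.
> 2. Let $\widehat G(\theta)=\sum_{\text{matches }(i,j)}\psi_\theta(i,j)/q_{ij}$.
> 3. Find the positive solution $\hat\theta$ of $\theta=2\widehat G(\theta)+200\rho$.
> 4. Return $J=[W-200\hat\theta,\ W+200\hat\theta]$.

The solution exists and is unique because $\widehat G$ is nonnegative, bounded, continuous and non-increasing.

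**Theoretical Guarantees.** Our main result is the following.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $1\le m\le n$, there is an honest interval sketch of size at most $Cm\log n$ with the following property. For every $a,b\in\mathbb R^n$, with probability at least $0.9$, its interval has width at most*

$$C\big(\sigma_m(a,b)+H_m(a,b)\big).$$

*The sketch uses only $O(m+\log n)$ numbers derived from the profile.*

To reduce both failure probabilities to $\delta$, run $O(\log(1/\delta))$ independent copies and take the median of the left endpoints and the median of the right endpoints. This at most doubles the bound on the width.

We use the following properties of $W$.

**Fact 5** (Daliri et al. [2023], proof of their Theorem 3). *For Priority Sampling with $m\ge2$, we have $W=\sum_{i\in\mathcal I}\hat w_i$ with pairwise uncorrelated terms. Each $\hat w_i$ is zero or has the sign of $a_ib_i$, and*

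$$\mathbb E\hat w_i=a_ib_i,\qquad\operatorname{Var}\hat w_i\le\frac{a_i^2\|b\|^2+\|a\|^2b_i^2}{m-1}.$$

We also need two inequalities about ranks. When the keys are sorted by decreasing $x_i$, the key in position $p$ has rank at least $p$. So for every nonnegative non-increasing function $\phi$,

$$\sum_{i:\,x_i>0}\phi(r_i)\le\sum_{p\ge1}\phi(p).\tag{4}$$

For a nonnegative non-increasing sequence $(c_v)$, taking $\phi(p)=c_{\max(1,\lfloor p/m\rfloor)}$ gives

$$\sum_{i\text{ light}}c_{\lfloor r_i/m\rfloor}\le2m\sum_{v\ge1}c_v.\tag{5}$$

The same inequalities hold for $y$.

**Lemma 6.** *The output of Algorithm 1 can be encoded with expected size $O(m\log n)$.*

*Proof.* Step 1 stores $O(m)$ keys. Their values are specified by pointers into the profile, and everything else in that step is determined by these data, the seed and the profile. If there are no light keys, we are done. Otherwise $S_k\ge x_m^*>0$.

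Apply (5) with $c_v=x^*_{mv}$ for $v<2^{k+1}$ and $c_v=0$ for larger $v$. This gives

$$\mathbb E|\mathcal T_k|\le\frac{2m}{S_k}\sum_{v<2^{k+1}}x^*_{mv}\le4m.$$

Hence $\mathbb E\sum_id_i=O(m\log n)$.

Group the records by their level and the first $\log m$ bits of their fingerprint. There are at most $m(\log n+2)$ groups. List them in a fixed order, using one bit to announce each record and one bit to close each group. The level and the first $\log m$ bits are then implicit. Writing $d_i$ in unary, followed by the remaining fingerprint bits, costs $O(d_i)$ bits.

It remains to encode the hash values. A light key has a record exactly when $h(i)\le p_i$, where $p_i=x_i/S_{\lfloor\log(r_i/m)\rfloor}\le1$. The decoder can compute $p_i$ from the level. We write $\lceil\log p_i\rceil-\lceil\log h(i)\rceil$ in unary. Given that the record exists, $h(i)/p_i$ is uniform on $[0,1]$, so this integer has mean at most $1+1/\ln2$. Summing these costs proves the lemma. ∎

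The next lemma shows that the sketch of $a$ samples at the rate the decoder needs, although it was built without knowing $b$.

**Lemma 7.** *Let $(i,j)$ be balanced, with $i$ light in $x$. Then $x_iy_j\le\rho$. If $h(i)\le q_{ij}$, then*

$$d_i>\log(mt_j/r_i)>0.$$

*The symmetric statements hold when $j$ is light in $y$.*

*Proof.* First, $x_iy_j\le x_m^*y_1^*\le\rho$. Now take any integer $k$ with

$$\lfloor\log(r_i/m)\rfloor\le k\le\lfloor\log t_j\rfloor.$$

Then $0\le k\le\lfloor\log n\rfloor$ and $r_i<2^{k+1}m$. Since $2^k\le t_j$, we also have

$$\rho\ge\sum_{v\le2^k}x^*_{mv}y_v^*\ge S_ky_j.$$

So $h(i)\le q_{ij}\le x_i/S_k$, which means that $i\in\mathcal T_k$. There are more than $\log t_j-\log(r_i/m)$ such integers $k$, and this quantity is positive because the pair is balanced. ∎

**Lemma 8.** *The expected number of false matches is at most $8$.*

*Proof.* Fix a balanced pair with $i\ne j$. Both hash values are at most $q_{ij}$ with probability $q_{ij}^2\le x_i^2y_j^2/\rho^2$. Condition on any $h$ for which this happens. The strings $f(i)$ and $f(j)$ remain independent and uniform. By Lemma 7, the fingerprints agree with probability at most

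$$\frac1m\left[\Big(\frac{r_i}{mt_j}\Big)^2\mathbf 1_{i\text{ light in }x}+\Big(\frac{t_j}{mr_i}\Big)^2\mathbf 1_{j\text{ light in }y}\right].$$

The expected number of false matches is therefore at most $(F_1+F_2)/(m\rho^2)$, where

$$F_1=\sum_{i\text{ light}}x_i^2\sum_{j:\,t_j>r_i/m}y_j^2\Big(\frac{r_i}{mt_j}\Big)^2$$

and $F_2$ is the same expression with the two vectors exchanged.

Let $c_v=x^*_{mv}y_v^*$. This sequence is non-increasing and has sum at most $\rho$, so $vc_v\le\rho$ for all $v$.

Fix a light key $i$, and put $u=r_i/m\ge1$ and $v=\lfloor u\rfloor$. Every $j$ in the inner sum satisfies $x_iy_j\le c_v$. By (4),

$$\sum_{j:\,t_j>u}\frac{u^2}{t_j^2}\le\sum_{p\ge1}\min\Big(1,\frac{u^2}{p^2}\Big)\le\int_0^\infty\min\Big(1,\frac{u^2}{p^2}\Big)\,dp=2u\le4v.$$

So key $i$ contributes at most $4vc_v^2\le4\rho c_v$ to $F_1$. By (5), $F_1\le8m\rho\sum_vc_v$. Adding the corresponding bound for $F_2$ gives

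$$F_1+F_2\le8m\rho\,R_m(x,y)\le8m\rho^2.\qquad∎$$

Our last lemma lets us remove the shared entries from $R_m$.

**Lemma 9.** *For every integer $m\ge1$, $\ R_{2m}(a,b)\le H_m(a,b)+4\sigma_m(a,b)$.*

*Proof.* Among any $2mj$ entries of $a$, at least $mj$ lie inside $\mathcal I$ or at least $mj$ lie outside it. Thus $a^*_{2mj}\le(a_{\mathcal I})^*_{mj}+(a^\circ)^*_{mj}$. Also, splitting $b$ into $b_{\mathcal I}$ and $b^\circ$ can only move an entry earlier in its sorted list. It follows that

$$\sum_ja^*_{2mj}b_j^*\le\sum_j(a_{\mathcal I})^*_{mj}b_j^*+\sum_j(a^\circ)^*_{mj}(b_{\mathcal I})_j^*+\sum_j(a^\circ)^*_{mj}(b^\circ)_j^*.$$

By (3), each of the first two sums is at most $\sigma_m$. Add the same inequality with $a$ and $b$ exchanged. ∎

*Proof of Theorem 4.* We first analyze Algorithms 1 and 2 when $m\ge2$ is a power of two. We may assume that $R_m(x,y)>0$.

Let $\mathcal B$ be the set of keys $i$ for which $x_iy_i>0$ and $(i,i)$ is balanced. Define

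$$G(\theta)=\sum_{i\in\mathcal B}\psi_\theta(i,i),$$

and let $\theta_0$ be the positive solution of $\theta=G(\theta)+\rho$. The number $\theta_0$ is not random. We show that it bounds the error of $W$, and then compare it with $\hat\theta$.

*The error of $W$.* We claim that

$$\sum_{i\in\mathcal I\setminus\mathcal B}|a_ib_i|\le2\rho.\tag{6}$$

Keys with $x_i=0$ contribute at most $n\cdot(a_m^*/n)\,b_1^*\le x_m^*y_1^*$. Keys with $y_i=0$ contribute at most $x_1^*y_m^*$. These two amounts sum to at most $\rho$.

Every other key of $\mathcal I\setminus\mathcal B$ has $r_i\ge mt_i$ or $t_i\ge mr_i$. In the first case, $|a_ib_i|\le x^*_{mt_i}y^*_{t_i}$, so by (4) these keys contribute at most $\sum_px^*_{mp}y_p^*$. The second case contributes at most the other half of $R_m(x,y)$. This proves (6).

Let $\mathcal I_1=\{i\in\mathcal B:\nu_{ii}/\theta_0\le x_iy_i\}$. By Fact 5 and $1/(m-1)\le2/m$,

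$$\operatorname{Var}\sum_{i\in\mathcal I_1}\hat w_i\le\sum_{i\in\mathcal I_1}\nu_{ii}\le\theta_0G(\theta_0)\le\theta_0^2.$$

For the remaining keys, (6) gives

$$\sum_{i\in\mathcal I\setminus\mathcal I_1}|a_ib_i|\le G(\theta_0)+2\rho\le2\theta_0.$$

Fact 5 implies $\mathbb E|\hat w_i|=|a_ib_i|$, and hence $\mathbb E|\hat w_i-a_ib_i|\le2|a_ib_i|$. Combining the two groups of keys gives $\mathbb E|W-\langle a,b\rangle|\le5\theta_0$. By Markov's inequality,

$$\Pr\big[|W-\langle a,b\rangle|>200\theta_0\big]\le1/40.\tag{7}$$

*Honesty.* If $G(\theta_0)\le160\rho$, then $\theta_0\le161\rho\le\hat\theta$ always. Suppose instead that $G(\theta_0)>160\rho$.

By Lemma 7, a key $i\in\mathcal B$ matches itself exactly when $h(i)\le q_{ii}$. The true matches therefore contribute

$$Z=\sum_{i\in\mathcal B}\mathbf 1[h(i)\le q_{ii}]\,\frac{\psi_{\theta_0}(i,i)}{q_{ii}}$$

to $\widehat G(\theta_0)$. The terms are independent. Those with $q_{ii}=1$ are constant, and the others lie in $[0,\rho]$. Hence $\mathbb EZ=G(\theta_0)$ and $\operatorname{Var}Z\le\rho G(\theta_0)$. By Chebyshev's inequality,

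$$\Pr[Z<G(\theta_0)/2]\le4\rho/G(\theta_0)\le1/40.$$

False matches can only increase $\widehat G$. So when $Z\ge G(\theta_0)/2$, we have $2\widehat G(\theta_0)+200\rho\ge\theta_0$. Since $\widehat G$ is non-increasing, this implies $\hat\theta\ge\theta_0$.

In both cases, $\hat\theta\ge\theta_0$ with probability at least $39/40$. Together with (7), this gives coverage at least $0.95$.

*Width.* A false match involves a light key. By Lemma 7 it has $q_{ij}=x_iy_j/\rho$, so it adds at most $\rho$ to $\widehat G$. Lemma 8 then gives $\mathbb E\widehat G(\theta_0)\le G(\theta_0)+8\rho$. By monotonicity, $\hat\theta\le\max(\theta_0,\,2\widehat G(\theta_0)+200\rho)$, and so

$$\mathbb E\hat\theta\le\theta_0+2G(\theta_0)+216\rho=3\theta_0+214\rho.$$

Next, $\sum_{i\in\mathcal B}\nu_{ii}\le16\sigma_m^2$, because rounding at most doubles each magnitude. Thus $\theta_0\le16\sigma_m^2/\theta_0+\rho$, which implies $\theta_0\le4\sigma_m+\rho$. Since $\rho\le8R_m(a,b)$, the expected width is $O(\sigma_m+R_m(a,b))$.

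*General $m$ and a strict size bound.* Given $1\le m\le n$, run the algorithms with the power of two $m'\in[2m,4m)$. By Lemma 9,

$$\sigma_{m'}+R_{m'}(a,b)\le5\sigma_m+H_m.$$

If an encoding exceeds 40 times the expected-size bound of Lemma 6, replace it by a failure flag. The decoder returns $\mathbb R$ when it sees a flag. This preserves honesty and happens with probability at most $1/20$ for the two sketches together. By Markov's inequality, the width in Algorithm 2 exceeds 20 times its expectation with probability at most $1/20$. A union bound proves the width guarantee.

Finally, the numbers taken from the profile are $O(m)$ entries, the norm, and the values and sizes of $O(\log n)$ light levels. ∎

## 4 Optimality of the Sketch Size

Theorem 1 leaves open the possibility that $O(m)$ bits suffice for width $O(\sigma_m+H_m)$. We now rule this out, using only disjoint pairs, for which $\sigma_m=0$.

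**Theorem 10.** *Let $K\ge1$, $m\ge128K^2$ and $n\ge4m$. Suppose that an honest interval sketch of size $s$ has width at most $K\cdot H_m(a,b)$ with probability at least $1/2$ on every pair with disjoint supports. Then*

$$s\ge\frac{m\,\lfloor\log(n/(2m))\rfloor}{12800\,K^2}.$$

Hence the size in Theorem 4 is optimal up to a constant factor when $m$ is at least a large constant and at most $n^{0.99}$. The reason is that the sketch of $a$ must serve partners $b$ of every support size, and different sizes test different parts of $a$.

*Proof.* Let $L=\lfloor\log(n/(2m))\rfloor\ge1$. Form $m2^L\le n/2$ slots. In slot $r$, give $\tilde a$ the value $r^{-1/2}$ on an independent uniform side. For $k\in[L]$, let $X^{(k)}$ list the sides chosen in the slots with $m2^{k-1}<r\le m2^k$.

These blocks are independent and the profile is fixed, so

$$\sum_{k=1}^LI(M;X^{(k)}\mid\omega)\le s.$$

Fix a block $k$ whose term is at most $s/L$, and put $g=\lceil100s/L\rceil$. We claim that $g\ge m/(64K^2)$. This is clear if $g>m$, so assume that $g\le m$. Let

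$$t=\lfloor m2^{k-1}/g\rfloor\ge m2^k/(4g).$$

Apply Lemma 3 to any $tg$ slots of block $k$, with all $\beta_j=1$ and with $\tilde b$ equal to zero outside these slots. With probability at least $0.6$, the width is at least

$$\frac t{\sqrt{m2^k}}\ge\frac12\sqrt{\frac tg}.$$

On the other hand, every pair in this distribution is disjoint and satisfies

$$H_m\le\sum_{j\le t}(mj)^{-1/2}+\sum_{j\le t/m}j^{-1/2}\le4\sqrt{t/m}.$$

So the width is at most $4K\sqrt{t/m}$ with probability at least $1/2$. The two events must intersect, and comparing the two bounds proves the claim.

In particular, $g\ge2$. Therefore $100s/L\ge g-1\ge g/2\ge m/(128K^2)$. ∎

## 5 Examples

**Zipfian Columns.** Fix $z\ge0$. Let $a$ and $b$ have disjoint supports of size $N\ge m^2$, with $a_r^*=b_r^*=r^{-z}$ for $r\le N$. Then

$$\frac{H_m(a,b)}{\|a\|\|b\|}=\frac{2m^{-z}\sum_{j\le N/m}j^{-2z}}{\sum_{r\le N}r^{-2z}}=\Theta\big(m^{-\max(z,\,1-z)}\big),$$

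with constants depending on $z$. The sampling estimate is exactly correct on all of these pairs, but the accuracy that can be certified varies with $z$. The normalized value of $H_m$ is of order $1/m$ for flat columns. At $z=1/2$ it is of order $1/\sqrt m$, the same as the error of a linear sketch.

**Threshold and Priority Sampling Alone.** A better decoder for the original sketches cannot replace the audit sample, even if it knows both profiles.

**Proposition 11.** *Let $2\le m<N\le n/3$. There is a disjoint pair $a,b$ with $H_m(a,b)\le3N/m$ and the following property. Any honest interval computed from the seed, the profiles, and the Threshold or Priority Sampling sketches with parameter $m$ has width at least $N/\sqrt{20m}$ on this pair with probability at least $3/4$.*

*Proof.* Let $A,B,D$ be disjoint sets of $N$ keys, and let $\eta=1/\sqrt{20m}$. Define

$$a=\mathbf 1_A,\qquad b=\mathbf 1_B+\eta\mathbf 1_D,\qquad b'=\mathbf 1_B+\eta\mathbf 1_A.$$

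Then $\langle a,b\rangle=0$, $\langle a,b'\rangle=\eta N$ and $H_m(a,b)\le3N/m$. The vectors $b$ and $b'$ have the same profile.

Their Threshold Sampling sketches agree unless an entry of value $\eta$ is sampled from one of them. This has probability at most $2N\cdot m\eta^2/N=0.1$.

For Priority Sampling, let $\tau$ be the $(m+1)$-st smallest hash value in $B$, so that $\mathbb E\tau=(m+1)/(N+1)$. The sketches agree unless some $i\in A\cup D$ has $h_0(i)\le\eta^2\tau$. This has probability at most $2\eta^2(m+1)\le0.15$.

By honesty on both pairs, the interval for $(a,b)$ contains both $0$ and $\eta N$ with probability at least $1-0.15-0.05-0.05$. ∎

So on pairs of this form, with $N$ large compared with $1/\epsilon^2$, the original sketches need $\Omega(1/\epsilon^2)$ samples to guarantee width $\epsilon N$. Audited Sampling needs only $m=O(1/\epsilon)$.

## 6 Additional Related Work

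In nonparametric statistics, it is classical that estimators can adapt to an unknown parameter when honest intervals cannot [Low, 1997; Cai and Low, 2004]. Lemma 3 follows the same principle of forcing an interval to cover indistinguishable alternatives. Its entropy calculation is a standard direct-sum form of the argument for Index. The lower bounds of Pagh et al. [2014] and Huang et al. [2019] concern the error of point estimates for intersections and joins. They do not address the width needed on pairs where the estimate is already exact.

Deeds et al. [2023] bound join sizes using degree sequences. For two tables, their bound is $\sum_ja_j^*b_j^*=R_1(a,b)/2$. Formula (2) can be viewed as a version of that bound for a decoder that also has a sketch of the keys. Stoian et al. [2026] use set sketches to obtain probabilistic lower bounds on join sizes. Error bounds computed at query time have also been studied for subset sums from bottom-$k$ sketches [Cohen and Kaplan, 2008] and for Count-Min [Ting, 2018].

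Storing a set of short hash values compactly goes back to Carter et al. [1978]. Pagh et al. [2013] vary fingerprint lengths to handle sets of unknown size. Our encoding builds on these ideas. The new ingredients are the sampling rates, the rule that assigns fingerprint lengths, and their analysis in terms of $R_m$.

## 7 Conclusion

The error bound for coordinated sampling depends on the entries that two vectors share. The width of an honest interval also depends on the entries they do not share, through the explicit quantity $H_m$. A sketch with the same order of bits as Priority Sampling attains width $O(\sigma_m+H_m)$, and in the range stated after Theorem 10 no asymptotically smaller sketch does.

We have not shown that the term $\sigma_m$ is necessary for each individual overlapping pair. The constants in Algorithm 2 were chosen for ease of proof and are large, and we have not evaluated the method experimentally.
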